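\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\mathrm{var}}

\begin{document}
\title{Regression with reversible Markov errors: central limit theorems and confidence intervals without mixing rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear regression with a deterministic design and errors that are an unknown function of an unknown stationary reversible Markov chain. We first characterize the weights for which a linear estimator is asymptotically normal for every nonzero, centered, square integrable function of every mixing reversible chain. Polynomial trends fail this criterion. Our main result shows that inference remains possible for every design. Consider a linear unbiased estimator whose weights are orthogonal to the constant and to the alternating vector. For all sample sizes above a threshold, we construct an interval centered at this estimator that has coverage at least $1-\alpha$ for all reversible errors, with no assumption of moments, mixing or ergodicity. When the errors have finite variance, the root mean square length of the interval is at most a constant times the true standard error. The threshold and the constant are large, but they depend only on $\alpha$ and on the number of regressors. When no estimator with such weights exists and $\alpha<1/4$, there is no bounded interval with this coverage. For a linear trend we give a simple interval whose length is within a constant factor of the Gauss--Markov standard error for all square integrable reversible errors.
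\end{abstract}

\section{Introduction}

Limit theorems for weighted sums of dependent variables are studied largely in order to attach error bars to regression estimates. Hannan (1973) proved the central limit theorem (CLT) for least squares with general deterministic designs under a projective condition on the errors; see Caron and Dede (2017) for its use in inference. For functions of stationary ergodic reversible Markov chains, Kipnis and Varadhan (1986) showed that the partial sums $S_n$ satisfy the CLT as soon as $\var(S_n)/n$ has a finite limit. Peligrad (2012), building on Peligrad and Utev (2006), obtained versions for slowly changing weights. Reversibility alone does not give a CLT: see Bradley (2025), and Brown, Rosenthal and Zhou (2026) for a converse to the Kipnis--Varadhan theorem.

Longla (2017) applied this theory to regression. For deterministic designs he assumed convergence of $\var(S_n)/n$, together with conditions on the alternating sums of the regressors. For a centered i.i.d.\ regressor he noticed that no condition on $\var(S_n)$ is needed. This leads to two questions about deterministic designs. For which of them does the CLT hold however long the memory of the chain is? And when it does not hold, can one still give confidence intervals?

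The second question is delicate even for Gaussian errors. Preinerstorfer and P\"otscher (2016) showed that the usual autocorrelation robust tests can have size one over the class of stationary Gaussian autoregressions of order one. They proposed to add the constant and the alternating vector to the design. P\"otscher and Preinerstorfer (2018) gave conditions under which a critical value, depending on the design, controls the size over a class of Gaussian or elliptical errors. Procedures such as those of Vogelsang (1998) and Ibragimov and M\"uller (2010) allow other errors, but their justification is asymptotic and uses a Gaussian limit. In a different setting, Besag and Clifford (1989) and Chikina, Frieze and Pegden (2017) used reversibility to test, in finite samples and without mixing, whether one given state is an outlier.

We answer both questions. Theorem \ref{clt} gives a necessary and sufficient condition on the weights for the CLT to hold for all nonzero, centered, square integrable functions of mixing reversible chains. The main results are Theorems \ref{student} and \ref{regression}. In the model $Y=X\beta+\eps$ with $p$ deterministic regressors, let $d'Y$ be a linear unbiased estimator of $c'\beta$ with $\sum d_i=\sum(-1)^id_i=0$. For $n\ge n_0(\alpha,p)$ we construct a quadratic form $Y'MY$ in the residuals such that
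$$\PP\big(|d'Y-c'\beta|\le (Y'MY)^{1/2}\big)\ge1-\alpha$$
for every function of every stationary reversible chain, and
$$\E(Y'MY)\le K(\alpha,p)\,\var(d'Y)$$
whenever the errors have finite variance. Thus the interval has the order of the true standard error, whatever that order is and whether or not a limit law exists. Neither $n_0$ nor $K$ depends on the design or on the chain. The condition on $d$ is the right one for the existence of bounded intervals, and the result is false for general stationary errors.

Two limitations should be stated. The constants $n_0$ and $K$ are polynomial in $p/\alpha$ but far too large for practical use. Also, for a general design the length is compared with the standard error of the chosen estimator, and not with that of the best linear estimator for the unknown covariance. For a linear trend, Theorem \ref{trend} gives a simple interval, valid at level $95\%$ from $n=23$ on, for which the stronger comparison holds.

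Section 2 contains two probability inequalities for antisymmetric contrasts and a decomposition of general weights into such contrasts. The use of time reversal to control antisymmetric functionals without mixing goes back to the forward-backward martingales of Lyons and Zheng (1988). Section 3 proves the two theorems on weighted sums, and Section 4 treats regression models.

\subsection{Definitions and notations}

Let $(\gamma_i,i\in\Z)$ be a stationary Markov chain on a general state space, with marginal law $\pi$ and transition operator $Q$. We assume that it is reversible, that is, $Q=Q^*$ on $\mathbb{L}^2(\pi)$. Then, for each integer $z$, the reflection $(\gamma_i)\mapsto(\gamma_{2z-i})$ preserves its law. We write $\mathcal F_k=\sigma(\gamma_i,i\le k)$ and $\E_k=\E(\cdot|\mathcal F_k)$.

By \emph{reversible errors} we mean any sequence
$$\eps_i=g(\gamma_i),$$
where $(\gamma_i)$ is such a chain and $g$ is a real measurable function. Ergodicity and integrability are not part of this definition. The chain is called \emph{mixing} if $Q^kf\to0$ in $\mathbb L^2(\pi)$ for every $f\in\mathbb L^2_0(\pi)$, the space of centered square integrable functions. By the Markov property, this is mixing of the shift in the sense of ergodic theory.

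A vector of $\R^n$ is identified with a sequence on $\Z$ that vanishes outside $\{1,\dots,n\}$. We write $d'\eps=\sum_id_i\eps_i$, $|d|_2$ for the Euclidean norm, and $\|\cdot\|_2$ for the norm of $\mathbb L^2$. The shift and the central difference are
$$(Bd)_i=d_{i-1},\qquad \Delta=B^{-1}-B.$$
A finitely supported sequence $d$ is \emph{balanced} if $\sum d_i=\sum(-1)^id_i=0$. A sequence $a$ is \emph{odd, with center $z\in\Z$ and radius at most $L$}, if $a_{z+i}=-a_{z-i}$ for all $i$ and $a_{z+i}=0$ for $|i|>L$. Here $L$ is a positive integer. Odd sequences are balanced. The symbol $\Longrightarrow$ stands for convergence in distribution.

\subsection{Spectral form of the variance}

For a finitely supported $d$ and $t\in[-1,1]$, put
$$N_t(d)=\Big(\sum_{i,j}d_id_jt^{|i-j|}\Big)^{1/2}.$$
This is a seminorm, invariant under shifts and reflections. If $g\in\mathbb L^2(\pi)$ and $\rho$ is the spectral measure of $Q$ at $g$, then $\E\eps_i\eps_j=\int t^{|i-j|}\rho(dt)$, and therefore
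\begin{equation}\label{spec}
\E(d'\eps)^2=\int_{-1}^1N_t^2(d)\,\rho(dt).
\end{equation}
For $|t|<1$, summing a geometric series gives
\begin{equation}\label{ar}
N_t^2(d)=(1-t^2)\,|(1-tB)^{-1}d|_2^2 .
\end{equation}
We also have
$$|1-te^{i\theta}|^2=(t-\cos\theta)^2+\sin^2\theta=(1-t)^2\cos^2(\theta/2)+(1+t)^2\sin^2(\theta/2).$$
By Parseval's identity it follows that, for every square summable $D$,
\begin{equation}\label{mult}
|\Delta(1-tB)^{-1}D|_2\le\min\Big(2|D|_2,\ \frac{2}{1-t}|(1-B)D|_2\Big).
\end{equation}

\section{Odd contrasts of reversible Markov chains}

\subsection{Signs of odd contrasts}

Odd contrasts on non-overlapping windows need not be independent. Nevertheless, any prescribed pattern of signs is exponentially unlikely.

\begin{lemma}\label{signs}
Let $a^1,\dots,a^r$ be odd sequences of radius at most $L$, with centers satisfying $z_{k+1}-z_k\ge2L$. For all reversible errors,
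$$\PP\big((a^k)'\eps>0\ \mbox{for all }k\le r\big)\le2^{-r/2}.$$
\end{lemma}

\begin{proof}
Let $A_k=\{(a^k)'\eps>0\}$. Reflection about $z_k$ fixes $\gamma_{z_k}$ and changes the sign of $(a^k)'\eps$. Hence $\PP(A_k|\gamma_{z_k})\le1/2$ almost surely.

Put $W_k=\prod_{j=k}^r\I_{A_j}$ and $w_k=\|\E(W_k|\gamma_{z_k-L})\|_2$, with $W_{r+1}=w_{r+1}=1$. Fix $k$ and write $z=z_k$. By the Markov property and Jensen's inequality, $\E_{z+L}W_{k+1}=\varphi(\gamma_{z+L})$ with $\|\varphi\|_2\le w_{k+1}$. The states $\gamma_{z-L}$ and $\gamma_{z+L}$ are independent given $\gamma_z$. So, for $f\in\mathbb L^2(\pi)$, the conditional Cauchy--Schwarz inequality gives
\begin{align*}
\E\big(f(\gamma_{z-L})W_k\big)&=\E\big(\I_{A_k}f(\gamma_{z-L})\varphi(\gamma_{z+L})\big)\\
&\le\E\Big[\PP(A_k|\gamma_z)^{1/2}\,\E(f^2(\gamma_{z-L})|\gamma_z)^{1/2}\,\E(\varphi^2(\gamma_{z+L})|\gamma_z)^{1/2}\Big]\\
&\le2^{-1/2}\|f\|_2\,w_{k+1}.
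\end{align*}
Thus $w_k\le2^{-1/2}w_{k+1}$, and $\E W_1\le w_1\le2^{-r/2}$.
\end{proof}

\subsection{An odd contrast and its translates}

In this subsection $\eps$ denotes arbitrary reversible errors, $a$ is odd with center $z$ and radius at most $L$, the direction $\sigma\in\{-1,1\}$ is fixed, and
$$F_k=(B^{2\sigma Lk}a)'\eps,\qquad k\ge0.$$
We first show that $|F_0|$ is rarely among the very largest of the $|F_k|$. The bound (\ref{cfp}) in the proof is the outlier inequality of Chikina, Frieze and Pegden (2017). We include an argument for it.

\begin{lemma}\label{outlier}
Let $q\ge2$ and $r\ge1$ be integers, and let $m=4rq^3$. Then
$$\PP\big(\#\{1\le k\le m:|F_k|\ge|F_0|\}<r\big)\le\frac2q+\Big(\frac2e\Big)^r.$$
\end{lemma}

\begin{proof}
By time reversal we may take $\sigma=1$. Let $\tau_k=z+(2k-1)L$, so that $F_k$ depends only on the chain on $[\tau_k,\tau_{k+1}]$. The conditional law of $|F_k|$ given $\mathcal F_{\tau_k}$ has the form $\nu(\gamma_{\tau_k},\cdot)$, where the kernel $\nu$ does not depend on $k$. Define
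$$u(x)=\inf\{y:\nu(x,(y,\infty))\le1/q\},\qquad U_k=u(\gamma_{\tau_k}),\quad k\in\Z.$$
Then
\begin{equation}\label{quant}
\PP(|F_k|>U_k\,|\mathcal F_{\tau_k})\le1/q\le\PP(|F_k|\ge U_k\,|\mathcal F_{\tau_k}).
\end{equation}
Reflection about $\tau_1$ fixes $U_1$ and exchanges $|F_0|$ and $|F_1|$. Therefore
\begin{equation}\label{first}
\PP(|F_0|>U_1)\le1/q.
\end{equation}

Let $s=2rq$, and consider the events
$$A_j^{\pm}=\big\{\#\{0\le k<m:U_{j\pm k}\ge U_j\}\le s\big\}.$$
Given $\gamma_{\tau_j}$, the events $A_j^+$ and $A_j^-$ are independent and have the same probability. Hence $\PP(A_j^+)^2\le\PP(A_j^+\cap A_j^-)$. At most $2s$ of the events $A_j^+\cap A_j^-$, $1\le j\le m$, can occur together, as one sees by looking at the one with the smallest $U_j$. By stationarity,
\begin{equation}\label{cfp}
\PP(A_1^+)\le(2s/m)^{1/2}=1/q.
\end{equation}

Call an index $k\in\{1,\dots,m\}$ a trial if $U_k\ge U_1$, and a success if in addition $|F_k|\ge U_k$. Let $T_j$ and $S_j$ count the trials and the successes up to $j$. Whether $k$ is a trial is determined by $\mathcal F_{\tau_k}$. So, by (\ref{quant}), $2^{-S_j}(1-\frac1{2q})^{-T_j}$ is a supermartingale for $(\mathcal F_{\tau_{j+1}})$, starting from $1$. On the event $\{T_m>s,\ S_m<r\}$ its final value is at least $2^{-r}e^{s/(2q)}=(e/2)^r$. Hence
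\begin{equation}\label{third}
\PP(T_m>s,\ S_m<r)\le(2/e)^r.
\end{equation}
Note that $A_1^+=\{T_m\le s\}$. Outside the three events in (\ref{first}), (\ref{cfp}) and (\ref{third}) there are at least $r$ successes, and each of them satisfies $|F_k|\ge U_k\ge U_1\ge|F_0|$.
\end{proof}

For $0<\alpha<1$ and an integer $p\ge1$, set
\begin{equation}\label{const}
q=\lceil4p/\alpha\rceil,\qquad r=16p\lceil\log_2q\rceil,\qquad m=m(\alpha,p)=4rq^3 .
\end{equation}
The next proposition says that $F_0$ is controlled by what remains of its translates after $p$ parameters have been fitted to them.

\begin{proposition}\label{key}
Let $m$ be given by (\ref{const}), and let $H$ be a nonrandom linear subspace of $\R^m$ of dimension at most $p$. Then, for the Euclidean distance,
$$\PP\Big(|F_0|>2\,\mathrm{dist}\big((F_1,\dots,F_m),H\big)\Big)\le\alpha/p .$$
\end{proposition}

\begin{proof}
For $h\in H$ with no coordinate equal to $\pm1$, define $s(h)\in\{-1,0,1\}^m$ by $s_k(h)=\mathrm{sign}(h_k)\I_{\{|h_k|>1\}}$. The equations $h_k=\pm1$ define at most $2m$ affine hyperplanes of $H$. These cut $H$ into at most $\sum_{j\le p}\binom{2m}{j}\le(2m+1)^p$ open cells (Buck, 1943), and $s$ is constant on each cell. So $s$ takes its values in a nonrandom set $\mathcal S$ with at most $(2m+1)^p$ elements.

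Suppose that the event in the statement occurs. We can then choose $h\in H$ and $R>0$, different from all the $|h_k|$, such that
$$\max_{1\le k\le m}|F_k-h_k|<R<|F_0|/2.$$
Let $s=s(h/R)$. If $s_k\ne0$, then $|h_k|>R$, and so $s_kF_k>0$. If $|F_k|\ge|F_0|$, then $|h_k|>R$, and so $s_k\neq0$. Consequently, either the event of Lemma \ref{outlier} occurs, or some $s\in\mathcal S$ has at least $r$ nonzero coordinates and satisfies $s_kF_k>0$ at all of them. By Lemmas \ref{signs} and \ref{outlier}, the probability in question is at most
$$2/q+(2/e)^r+(2m+1)^p2^{-r/2}.$$
We have $q\ge5$ and $p\le q/4$. Hence $r\le3q^2$ and $2m+1\le24q^5+1\le q^7$. Also $2^{-r/2}\le q^{-8p}$ and $(2/e)^r\le1/q$. The total is at most $4/q\le\alpha/p$.
\end{proof}

\subsection{Decomposition into odd contrasts}

To use Proposition \ref{key} we must reduce general weights to short odd ones, and we must do so without losing control of the variance. If $d\in\R^n$ is balanced, its even-indexed and its odd-indexed coordinates each sum to zero. Therefore
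\begin{equation}\label{prim}
d=\Delta D,\qquad\mbox{where } D_j=d_{j-1}+d_{j-3}+\cdots\ \mbox{ vanishes outside }[2,n-1].
\end{equation}

\begin{lemma}[Localization]\label{cut}
Let $D$ vanish outside $[2,n-1]$, and let $h:\Z\to[0,1]$ satisfy $|h_{i+1}-h_i|\le1/\ell$. Then
$$N_t(\Delta(hD))\le(1+2n/\ell)\,N_t(\Delta D)\qquad\mbox{for all }t\in[-1,1].$$
\end{lemma}

\begin{proof}
By continuity we may assume $|t|<1$. Without changing $hD$, we may take $h$ constant on $(-\infty,1]$ and on $[n,\infty)$. Let $A=(1-tB)^{-1}D$. Since $A_j=0$ for $j\le1$, we have $A_j=\sum_{0\le u<\lfloor n/2\rfloor}(\Delta A)_{j-1-2u}$ for $j\le n$. Hence
$$\kappa:=\Big(\sum_{j=1}^nA_j^2\Big)^{1/2}\le\frac n2\,|\Delta A|_2.$$
Put $G_i=(h_i-h_{i-1})A_{i-1}$ and $\tilde G_i=(h_{i+1}-h_i)A_{i+1}$. Both sequences have norm at most $\kappa/\ell$, and direct computation shows that
$$hD=(1-tB)(hA)-tG,\qquad \Delta(hA)=h\,\Delta A+G+\tilde G .$$
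Using the first bound in (\ref{mult}) for the term $tG$, we obtain
$$|\Delta(1-tB)^{-1}(hD)|_2\le|\Delta A|_2+4\kappa/\ell\le(1+2n/\ell)|\Delta A|_2 .$$
The conclusion follows from (\ref{ar}).
\end{proof}

\begin{lemma}[Antisymmetrization]\label{odd}
Let $\ell\ge1$ be an integer and $n\ge6\ell$. Let $D$ be supported on an interval of at most $2\ell-1$ integers inside $[2,n-1]$, and let $e=\Delta D$. Then $e$ is a finite sum $\sum\lambda_ia^i$, where $\lambda_i\ge0$, $\sum\lambda_i\le5$, and each $a^i\in\R^n$ is odd, has radius at most $2\ell$, and satisfies $N_t(a^i)\le N_t(e)$ for all $t$.
\end{lemma}

\begin{proof}
Choose an integer $z$ such that $[z-\ell+1,z+\ell-1]$ contains the support of $D$ and lies in $[2,n-1]$. After the reflection $i\mapsto n+1-i$ if necessary, we may assume that $z+3\ell-2\le n$. Write $D=D^++D^-$, with $D^+$ symmetric and $D^-$ odd about $z$. Then $e^-=\Delta D^+$ and $e^+=\Delta D^-$ are the odd and the symmetric parts of $e$. By reflection invariance, $N_t(e^\pm)\le N_t(e)$.

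Telescoping gives
\begin{equation}\label{tele}
\sum_{k=0}^{\ell-1}B^{2k}e^+=B^{-1}D^--B^{2\ell-1}D^-,
\end{equation}
and so
\begin{equation}\label{dec}
e=e^-+\frac1\ell\sum_{k=0}^{\ell-1}(e^+-B^{2k}e^+)+\frac1\ell B^{-1}D^--\frac1\ell B^{2\ell-1}D^- .
\end{equation}
The sequence $e^+-B^{2k}e^+$ is odd about $z+k$, and its seminorm is at most $2N_t(e)$. Thus all the terms of (\ref{dec}) are odd, have radius at most $2\ell$, and are supported in $[z-\ell,z+3\ell-2]\subset[1,n]$.

It remains to bound $N_t(D^-)$. Let $o_i=D^-_{z+i}$ for $|i|<\ell$. For the bilinear form associated with $N_t$, the product of $D^-$ and $B^{2\ell}D^-$ is
$$\sum_{i,j}o_io_jt^{2\ell+j-i}=-\Big(\sum_jo_jt^{\ell+j}\Big)^2\le0 .$$
Together with (\ref{tele}), this gives
$$2N_t^2(D^-)\le N_t^2(D^--B^{2\ell}D^-)\le\ell^2N_t^2(e).$$
After normalizing the terms of (\ref{dec}), the coefficients add up to $1+2+\sqrt2<5$.
\end{proof}

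\begin{proposition}\label{decomp}
Let $\ell\ge1$ be an integer, $n\ge6\ell$, and let $d\in\R^n$ be balanced. Then $d$ is a finite sum $\sum\lambda_ia^i$, where $\lambda_i\ge0$, $\sum\lambda_i\le15(n/\ell)^2$, and each $a^i\in\R^n$ is odd, has radius at most $2\ell$, and satisfies $N_t(a^i)\le N_t(d)$ for all $t\in[-1,1]$.
\end{proposition}

\begin{proof}
The functions $h^j_i=(1-|i-j\ell|/\ell)_+$, $0\le j\le\lceil n/\ell\rceil$, add up to $1$ on $[1,n]$. With $D$ from (\ref{prim}), we have $d=\sum_j\Delta(h^jD)$. Apply Lemmas \ref{cut} and \ref{odd} to each term. The sum of the coefficients is at most $5(n/\ell+2)(1+2n/\ell)\le15(n/\ell)^2$.
\end{proof}

\section{Weighted sums of reversible processes}

\subsection{Overview}

The error of a linear unbiased regression estimator is a weighted sum $d'\eps$. The classical route to a confidence interval is to prove that this sum is asymptotically normal and then to estimate its variance. We first determine when the normal limit holds with no assumption on the memory of the chain. We then give a bound on $d'\eps$ that does not need it.

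\subsection{The weights for which the CLT always holds}

The sufficiency part below uses the martingale approximation of Hannan (1973) and Peligrad and Utev (2006), and the argument of Blum and Hanson (1960) for weighted ergodic averages. We use the martingale CLT of McLeish (1974) in this form: if $(\xi_{n,j})$ is an array of martingale differences with $\E\max_j\xi_{n,j}^2\to0$, and $\sum_j\xi_{n,j}^2$ converges in probability to a constant $v$, then $\sum_j\xi_{n,j}\Longrightarrow N(0,v)$.

\begin{theorem}\label{clt}
Let $d_n=(d_{n,1},\dots,d_{n,n})$ be nonrandom with $|d_n|_2=1$, and let $T_n=d_n'\eps$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\displaystyle\max_i|d_{n,i}|\to0$ and $\displaystyle\sup_n\sup_{|t|\le1}\sum_{i,j}d_{n,i}d_{n,j}t^{|i-j|}<\infty$.
\item[(ii)] For every mixing reversible chain and every nonzero $g\in\mathbb L_0^2(\pi)$, we have $T_n/\|T_n\|_2\Longrightarrow N(0,1)$.
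\item[(iii)] For every such chain and function there are constants $a_n$ and $b_n>0$ with $(T_n-a_n)/b_n\Longrightarrow N(0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i), and let $C=\sup_{n,t}N_t^2(d_n)$. By (\ref{ar}), $N_t^2(d_n)\ge(1-|t|)/(1+|t|)$. Since the chain is mixing, $\rho$ has no atom at $\pm1$. Thus, by (\ref{spec}), $\|T_n\|_2$ stays between two positive constants.

Fix $k\ge1$ and put $U_{l,j}=\E_j\eps_{j+l}-\E_{j-1}\eps_{j+l}$. Then
$$T_n^k:=\sum_id_{n,i}(\eps_i-\E_{i-k}\eps_i)=\sum_j\xi_{n,j},\qquad \xi_{n,j}=\sum_{l=0}^{k-1}d_{n,j+l}U_{l,j},$$
is a sum of martingale differences. Since $\E_{i-k}\eps_i=Q^kg(\gamma_{i-k})$, formula (\ref{spec}) gives
\begin{equation}\label{approx}
\sup_n\|T_n-T_n^k\|_2^2\le C\|Q^kg\|_2^2\to0\qquad\mbox{as }k\to\infty .
\end{equation}
For every $A>0$,
$$\E\max_jd_{n,j+l}^2U_{l,j}^2\le A^2\max_id_{n,i}^2+\E\big(U_{l,0}^2\I_{\{|U_{l,0}|>A\}}\big).$$
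Hence $\E\max_j\xi_{n,j}^2\to0$. Next fix $l,l'<k$, and let $W_j=U_{l,j}U_{l',j}$ and $w_j=d_{n,j+l}d_{n,j+l'}$. We have $\sum|w_j|\le1$ and $\max|w_j|\to0$. If $\bar W_j$ is a bounded truncation of $W_j$, then for every $J$,
$$\var\Big(\sum_jw_j\bar W_j\Big)\le(2J+1)\max_j|w_j|\,\var(\bar W_0)+\sup_{i>J}|\mathrm{cov}(\bar W_0,\bar W_i)|.$$
By mixing, this variance tends to zero. Removing the truncation, $\sum_jw_j(W_j-\E W_j)\to0$ in $\mathbb L^1$. It follows that $\sum_j\xi_{n,j}^2-\|T_n^k\|_2^2\to0$ in $\mathbb L^1$. Apply the martingale CLT along subsequences on which $\|T_n^k\|_2$ converges. We get
$$\E\exp(iuT_n^k)-\exp(-u^2\|T_n^k\|_2^2/2)\to0\qquad\mbox{for every real }u.$$
By (\ref{approx}) the same holds for $T_n$, which proves (ii). Clearly (ii) implies (iii).

Assume (iii). First take independent symmetric signs as errors. All moments of $T_n$ are then bounded, so every subsequential limit law has mean $0$ and variance $1$. By convergence of types it is $N(0,1)$. Therefore $\E T_n^4=3-2\sum_id_{n,i}^4\to3$, and $\max_i|d_{n,i}|\to0$.

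Suppose now that $N_t^2(d_n)$ is unbounded. It is continuous in $t$ and at most $n$. So, starting from $n_0=1$, we can put $c_k^2=2^{-k}/n_{k-1}$ and then choose $n_k>n_{k-1}$ and $t_k\in(-1,1)$ such that
\begin{equation}\label{hump}
v_k:=c_k^2N_{t_k}^2(d_{n_k})\ge k\Big(1+\sum_{l<k}\frac{2c_l^2}{1-|t_l|}\Big).
\end{equation}
Let $G^k$ be the centered stationary Gaussian Markov chain with covariances $t_k^{|i|}$. Let $H^k$ be the stationary symmetric chain on $\{0,1\}$ that switches with probability $1/(2kn_k)$. Take all these chains independent. Their product is reversible. It is also mixing, because each factor is mixing and finite products of functions of single factors span a dense subspace of $\mathbb L^2$. Put
$$\eps_i=\sum_kc_kG_i^kH_i^k .$$
The summands are centered and independent, and the series converges in $\mathbb L^2$.

The covariances of $G^lH^l$ are bounded in absolute value by $|t_l|^{|i|}$. Hence the variance of $d_n'(G^lH^l)$ is at most $\min(n,2/(1-|t_l|))$. By (\ref{hump}) and the choice of $c_l$, the terms with $l\ne k$ contribute at most $1/k$ to the variance of $T_{n_k}/\sqrt{v_k}$. Moreover, $H^k$ is constant on $[1,n_k]$ with probability at least $1-1/(2k)$. It follows that
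$$T_{n_k}/\sqrt{v_k}\Longrightarrow\tfrac12\delta_0+\tfrac12N(0,1).$$
This law is neither degenerate nor normal. By convergence of types, this contradicts (iii).
\end{proof}

\begin{example}
{\rm (a) Suppose that $|\sum_{i=j}^k(\pm1)^id_{n,i}|\le C/\sqrt n$ for all $j\le k$ and both signs. This holds for weights proportional to $\cos(\omega i)$, $0<\omega<\pi$. For $0\le t<1$,
$$N_t^2(d_n)=\sum_{l\ge1}(1-t)^2t^{l-1}\sum_{k\in\Z}(d_{n,k+1}+\cdots+d_{n,k+l})^2\le2C^2 .$$
Negative $t$ is treated by alternating the signs of the weights. So (i) holds.

(b) If $\sum_{i\in\Z}(d_{n,i}-d_{n,i-1})^2\to0$, then $N_t^2(d_n)\to(1+t)/(1-t)$ for each $|t|<1$, and (i) fails. This is the case for the normalized least squares weights of a polynomial trend.

(c) Let $(x_i)$ be i.i.d.\ with mean zero and finite positive variance, and let $d_n$ be proportional to $(x_1,\dots,x_n)$. By the law of the iterated logarithm, $N_1^2(d_n)=(\sum_id_{n,i})^2$ is almost surely unbounded. So for almost every realization of the design there is a mixing reversible chain, depending on the realization, for which the CLT fails. This should be compared with the CLT of Longla (2017), in which the design is averaged out.}
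\end{example}

\subsection{Studentization without a limit theorem}

\begin{theorem}\label{student}
Let $0<\alpha<1$ and $p\ge1$. Let $m=m(\alpha,p)$ be given by (\ref{const}), put $K=(50m)^5$, and let $n\ge9m$. For every nonrandom $n\times p$ matrix $X$ and every balanced $d\in\R^n$ there is a nonnegative definite matrix $M$, depending only on $X$, $d$ and $\alpha$, such that $MX=0$ and the following hold.
\begin{enumerate}
\item[(a)] For all reversible errors, $\ \PP\big((d'\eps)^2\le\eps'M\eps\big)\ge1-\alpha$.
\item[(b)] For all square integrable reversible errors, $\ \E(\eps'M\eps)\le K\,\var(d'\eps)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\ell=\lfloor n/(9m)\rfloor$ and $L=2\ell$. Then $9m\le n/\ell\le18m$. Proposition \ref{decomp} gives $d=\sum\lambda_ia^i$ with $\sum\lambda_i\le\Lambda:=4860m^2$.

We first reduce the number of terms. Minimize $\sum\mu_i$ subject to $\mu_i\ge0$ and $\sum\mu_iX'a^i=X'd$. This linear program is feasible and has $p$ equality constraints, so it has an optimal solution with at most $p$ nonzero coordinates. After relabeling,
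\begin{equation}\label{cara}
d=d^0+\sum_{i=1}^{p'}\mu_ia^i,\qquad p'\le p,\qquad\sum\mu_i\le\Lambda,\qquad X'd^0=0 .
\end{equation}

The support of $a^i$ lies in $[1,n]$ and has diameter at most $2L$. Since $n-1\ge(8m+4)\ell=(4m+2)L$, there is a direction $\sigma_i\in\{-1,1\}$ such that the translates $B^{2\sigma_iLk}a^i$, $1\le k\le m$, are all supported in $[1,n]$. Let $Z_i$ be the $m\times n$ matrix with these translates as rows. Let $H_i$ be the column space of $Z_iX$, which has dimension at most $p$, and put
$$R_i(y)=\mathrm{dist}(Z_iy,H_i),\qquad y\in\R^n .$$
Thus $R_i^2(y)$ is the residual sum of squares in the regression of $Z_iy$ on $Z_iX$. Define the symmetric matrix $M$ by
$$y'My=2\big((d^0)'y\big)^2+8\Lambda\sum_{i=1}^{p'}\mu_iR_i^2(y).$$
This quadratic form is nonnegative and vanishes on the column space of $X$. Hence $MX=0$.

By Proposition \ref{key}, with probability at least $1-\alpha$ we have $|(a^i)'\eps|\le2R_i(\eps)$ for all $i\le p'$. On this event, (\ref{cara}) and the Cauchy--Schwarz inequality give
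$$(d'\eps)^2\le\Big(|(d^0)'\eps|+2\sum\mu_iR_i(\eps)\Big)^2\le\eps'M\eps .$$
This proves (a).

For (b), let $v=\E(d'\eps)^2$. This equals $\var(d'\eps)$, because $\sum d_i=0$. By (\ref{spec}), every translate $a$ of an $a^i$ satisfies $\E(a'\eps)^2\le v$. Therefore $\E R_i^2(\eps)\le\E|Z_i\eps|_2^2\le mv$, and $\E((d^0)'\eps)^2\le(1+\Lambda)^2v$ by (\ref{cara}). So
$$\E(\eps'M\eps)\le\big(2(1+\Lambda)^2+8\Lambda^2m\big)v\le9\Lambda^2mv\le(50m)^5v .$$
\end{proof}

\section{Applications to regression models}

\subsection{Confidence intervals in linear regression}

\subsubsection{General designs}

Consider the model $Y=X\beta+\eps$, where $X$ is a nonrandom $n\times p$ matrix. The parameter of interest is $c'\beta$. We call the linear estimator $d'Y$ unbiased if $X'd=c$, so that $d'Y-c'\beta=d'\eps$.

\begin{theorem}\label{regression}
\quad
\begin{enumerate}
\item[(a)] Let $0<\alpha<1$ and $n\ge9m(\alpha,p)$, and let $d$ be balanced with $X'd=c$. With $M$ and $K$ from Theorem \ref{student}, the interval
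$$d'Y\pm(Y'MY)^{1/2}$$
contains $c'\beta$ with probability at least $1-\alpha$, for all $\beta$ and all reversible errors. For square integrable reversible errors, the mean square of its half-length is at most $K\var(d'Y)$.
\item[(b)] Let $\alpha<1/4$, and suppose that no balanced $d$ satisfies $X'd=c$. Let $I(Y)$ be any confidence set for $c'\beta$ with coverage at least $1-\alpha$ for all $\beta$ and all centered, square integrable functions of mixing reversible chains. Then, for $\beta=0$ and independent standard normal errors, $I(Y)$ is unbounded with probability at least $1-4\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $MX=0$, we have $Y'MY=\eps'M\eps$, and (a) follows from Theorem \ref{student}.

In case (b), $c$ lies outside the subspace $\{X'd:d\mbox{ balanced}\}$. So there is a vector $b$ with $c'b=1$ such that $Xb$ is orthogonal to all balanced vectors. This means that $(Xb)_i=u+v(-1)^i$ for some $u,v$. Let $\zeta$ be an i.i.d.\ standard normal sequence. Let $S$ and $\tilde S$ be stationary symmetric chains on $\{-1,1\}$ with one-step correlations $t$ and $-t$, where $0<t<1$. Take the three sequences independent. For $\lambda\in\R$, put
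$$\beta=\lambda b,\qquad\eps_i=\zeta_i-\lambda(uS_i+v\tilde S_i).$$
These errors belong to the class in the statement. The event $\{S_i=1,\ \tilde S_i=(-1)^i,\ 1\le i\le n\}$ is independent of $\zeta$, and its probability tends to $1/4$ as $t\to1$. On this event $Y=\zeta$. Therefore $\PP(\lambda\notin I(\zeta))\le4\alpha$ for every $\lambda$. By Fatou's lemma, $I(\zeta)$ contains infinitely many integers with probability at least $1-4\alpha$.
\end{proof}

\begin{remark}
{\rm Suppose that $X$ has full rank and that two of its columns are the constant and the alternating vector, as in the adjustment of Preinerstorfer and P\"otscher (2016). Then every linear unbiased estimator of any other coefficient has balanced weights. So (a) applies to least squares, and to generalized least squares with any nonrandom working covariance. Nothing is required of the other columns: they may be trends, level shifts, seasonal terms or indicators of single observations. By (b), for $\alpha<1/4$ no bounded interval exists for the intercept.}
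\end{remark}

\begin{remark}
{\rm Part (a) is false for general stationary errors, even ergodic ones whose law is invariant under time reversal. Take $n\ge3$ and the single regressor $x_i=\cos(2\pi i/3)$, for which a balanced $d$ exists. Let $\beta=\lambda$ and $\eps_i=\zeta_i-\lambda x_{i+U}$, with $\zeta$ as above and $U$ independent and uniform on $\{0,1,2\}$. When $U=0$ we have $Y=\zeta$. As in the proof of (b), any confidence set that is valid for all these errors is unbounded at $Y=\zeta$ with probability at least $1-3\alpha$.}
\end{remark}

\subsubsection{The linear trend}

For the model $Y_i=\beta_1+\beta_2i+\eps_i$, Lemma \ref{signs} alone is enough. Let $\kappa=\lceil2\log_2(2/\alpha)\rceil$, assume that $n\ge2\kappa+1$, and put
$$L=\Big\lfloor\frac{n-1}{2\kappa}\Big\rfloor,\qquad z_k=1+(2k-1)L .$$
For $1\le k\le\kappa$, define
$$\hat\beta^{(k)}=\frac1{L^2}\Big(\sum_{i=1}^{L-1}(Y_{z_k+i}-Y_{z_k-i})+\frac12(Y_{z_k+L}-Y_{z_k-L})\Big).$$
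We use the range of these estimates as the interval. For independent data this device is found in Hartigan (1969) and in Kuchibhotla, Balakrishnan and Wasserman (2024).

\begin{theorem}\label{trend}
Let $0<\alpha<1$ and $n\ge2\kappa+1$. For all reversible errors, the interval $I=[\min_k\hat\beta^{(k)},\max_k\hat\beta^{(k)}]$ contains $\beta_2$ with probability at least $1-\alpha$. If the errors are also square integrable, its length $|I|$ satisfies
$$\E|I|^2\le768\,\kappa^4v_n,$$
where $v_n=\min\{\var(w'\eps):w\in\R^n,\ \sum w_i=0,\ \sum iw_i=1\}$ is the Gauss--Markov variance for the true covariance.
\end{theorem}

\begin{proof}
Let $D_i=-\frac12(L-|i|)_+$ and $a=\Delta D/L^2$. Then $a$ is odd with center $0$ and radius at most $L$, and $\sum ia_i=1$. We have $\hat\beta^{(k)}-\beta_2=(B^{z_k}a)'\eps$. The interval misses $\beta_2$ only if these $\kappa$ contrasts are all positive or all negative. By Lemma \ref{signs}, this has probability at most $2\cdot2^{-\kappa/2}\le\alpha$.

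Since $|D|_2^2\le L^3/4$ and $|(1-B)D|_2^2=L/2$, formulas (\ref{ar}) and (\ref{mult}) give, for $|t|<1$,
\begin{equation}\label{up}
N_t^2(a)\le(1-t^2)\min\Big(\frac1L,\frac2{(1-t)^2L^3}\Big)\le\frac{3(1-t^2)}{L+(1-t)^2L^3}.
\end{equation}
Let $x_i=i-1$ and $\Sigma_t=(t^{|i-j|})_{1\le i,j\le n}$. The usual formula for the inverse of this matrix yields
$$x'\Sigma_t^{-1}x=x_1^2+\frac1{1-t^2}\sum_{i=1}^{n-1}(x_{i+1}-tx_i)^2\le\frac{2\big((n-1)+(1-t)^2(n-1)^3\big)}{1-t^2}.$$
Any $w$ in the definition of $v_n$ satisfies $1=(w'x)^2\le N_t^2(w)\,x'\Sigma_t^{-1}x$. Since $n-1\le4\kappa L$, comparison with (\ref{up}) shows that $N_t^2(a)\le6(4\kappa)^3N_t^2(w)$. By continuity this also holds at $t=\pm1$. Integrating with respect to $\rho$, we get $\E(\hat\beta^{(k)}-\beta_2)^2\le384\kappa^3v_n$. Finally, $|I|^2\le2\sum_k(\hat\beta^{(k)}-\beta_2)^2$.
\end{proof}

\begin{remark}
{\rm For $\alpha=0.05$ the interval uses $\kappa=11$ blocks. Under the Kipnis--Varadhan condition, (\ref{up}) shows that its length is $O_P(n^{-3/2})$. For Gaussian errors, even with known covariance, every interval of level $1-\alpha$ has expected length at least $\sqrt{v_n}$ times a positive constant depending on $\alpha$ (Pratt, 1961). So for every Gaussian law in our class, validity over all reversible errors costs only a factor depending on $\alpha$.}
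\end{remark}

\subsection{A non-parametric regression problem}

Theorem \ref{student} also applies when the linear model is only approximate. Let $Y_i=f(i/n)+\eps_i$, where $|f''|\le b$ for a known $b$. We estimate $f'(x)$ at $x=i_0/n$ from the observations with $|i-i_0|\le j$, assuming that this window lies in $[1,n]$. The bandwidth is $h=j/n$. The local linear estimator is $d'Y$, with
$$d_i=\frac{n(i-i_0)}{\sum_{|k|\le j}k^2},\qquad|i-i_0|\le j .$$
These weights are odd, hence balanced. Below, $Y$ is restricted to the window, and $X$ has the columns $1$ and $(i-i_0)/n$.

\begin{corollary}
Assume that $2j+1\ge9m(\alpha,2)$, and take $M$ and $K$ from Theorem \ref{student}. For all $f$ with $|f''|\le b$ and all reversible errors, the interval
$$d'Y\pm\big((Y'MY)^{1/2}+\sqrt K\,bh\big)$$
contains $f'(x)$ with probability at least $1-\alpha$. For square integrable reversible errors, the $\mathbb L^2$ norm of its half-length is at most $\sqrt K\,(\var(d'Y)^{1/2}+3bh/2)$.
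\end{corollary}

\begin{proof}
By Taylor's formula, $Y=X\beta+R+\eps$, with $\beta=(f(x),f'(x))'$ and $|R_i|\le b(i-i_0)^2/(2n^2)$. Hence $|d'R|\le|d|_2|R|_2\le bh/2$. Theorem \ref{student}(b), applied to independent standard normal errors, shows that the trace of $M$ is at most $K|d|_2^2$. Therefore
$$\big|(Y'MY)^{1/2}-(\eps'M\eps)^{1/2}\big|\le(R'MR)^{1/2}\le\sqrt K\,bh/2 .$$
Since $d'Y-f'(x)=d'R+d'\eps$, both claims follow from Theorem \ref{student}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BC} Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. \emph{Biometrika} 76, 633--642.

\bibitem{BH} Blum, J.R. and Hanson, D.L. (1960). On the mean ergodic theorem for subsequences. \emph{Bull. Amer. Math. Soc.} 66, 308--311.

\bibitem{Br} Bradley, R.C. (2025). On the central limit question for strictly stationary, reversible Markov chains. arXiv:2508.12951.

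\bibitem{BRZ} Brown, A., Rosenthal, J.S. and Zhou, Q. (2026). Markov chain CLTs: resolving open problems. arXiv:2609.07819.

\bibitem{Bu} Buck, R.C. (1943). Partition of space. \emph{Amer. Math. Monthly} 50, 541--544.

\bibitem{CD} Caron, E. and Dede, S. (2017). Asymptotic distribution of least squares estimators for linear models with dependent errors: regular designs. arXiv:1710.05963.

\bibitem{CFP} Chikina, M., Frieze, A. and Pegden, W. (2017). Assessing significance in a Markov chain without mixing. \emph{Proc. Natl. Acad. Sci. USA} 114, 2860--2864.

\bibitem{Ha} Hannan, E.J. (1973). Central limit theorems for time series regression. \emph{Z. Wahrsch. Verw. Gebiete} 26, 157--170.

\bibitem{Har} Hartigan, J.A. (1969). Using subsample values as typical values. \emph{J. Amer. Statist. Assoc.} 64, 1303--1317.

\bibitem{IM} Ibragimov, R. and M\"uller, U.K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.} 28, 453--468.

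\bibitem{KV} Kipnis, C. and Varadhan, S.R.S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.} 104, 1--19.

\bibitem{KBW} Kuchibhotla, A.K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. \emph{J. R. Stat. Soc. Ser. B} 86, 586--622.

\bibitem{Lo} Longla, M. (2017). Remarks on limit theorems for reversible Markov processes and their applications. arXiv:1310.8239.

\bibitem{LZ} Lyons, T.J. and Zheng, W.A. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158, 249--271.

\bibitem{Mc} McLeish, D.L. (1974). Dependent central limit theorems and invariance principles. \emph{Ann. Probab.} 2, 620--628.

\bibitem{Pe} Peligrad, M. (2012). Asymptotic properties for linear processes of functionals of reversible Markov chains. arXiv:1205.5575.

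\bibitem{PU} Peligrad, M. and Utev, S. (2006). Central limit theorem for stationary linear processes. \emph{Ann. Probab.} 34, 1608--1622.

\bibitem{PoP} P\"otscher, B.M. and Preinerstorfer, D. (2018). Controlling the size of autocorrelation robust tests. \emph{J. Econometrics} 207, 406--431.

\bibitem{Pr} Pratt, J.W. (1961). Length of confidence intervals. \emph{J. Amer. Statist. Assoc.} 56, 549--567.

\bibitem{PrP} Preinerstorfer, D. and P\"otscher, B.M. (2016). On size and power of heteroskedasticity and autocorrelation robust tests. \emph{Econometric Theory} 32, 261--358.

\bibitem{Vo} Vogelsang, T.J. (1998). Trend function hypothesis testing in the presence of serial correlation. \emph{Econometrica} 66, 123--148.

\end{thebibliography}

\end{document}
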